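# The worst-case cost of time consistency in reinsurance and investment with delay under random risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer has power utility with finitely many possible risk aversions $\gamma_1<\dots<\gamma_n$, none equal to one, and maximizes her expected certainty equivalent in the delayed reinsurance and investment model of Kang, Gou and Huang. We ask how far the value of an equilibrium, open-loop in the risk exposures, can fall below the committed value when the stock is an arbitrary Itô process. The answer is governed by the probability $p$ of $\gamma_1$. If $\gamma_1>1$, every equilibrium keeps at least the fraction $p^{\gamma_n}$ of the committed value. If $\gamma_1<1$, there is a phase transition. The loss is bounded when $p$ exceeds a threshold given by a scalar differential equation. It is unbounded when $p$ is at most a threshold given by a hypergeometric function, however close the risk aversions are. For $n=2$ the first threshold is exact, and we find the exact worst-case ratio between the optimal certainty equivalent of the least risk-averse type and the equilibrium value. These bounds do not depend on the horizon, the delay or the insurance parameters. Finally, if all $\gamma_i<1$ and the stock has a bounded Sharpe ratio, a profitable insurance business independent of the stock bounds the loss uniformly in the horizon for every $p$. Without that business this is false.

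**Keywords:** Reinsurance and investment; delay; random risk aversion; equilibrium strategy; precommitment; sharp inequality.

**AMS Subject Classification:** 91G05, 91G10, 93E20, 60G44.

## 1 Introduction

An insurer has to decide how much claim risk to retain and how much market risk to add to it. Both decisions depend on a risk aversion that she may not know. Desmettre and Steffensen [4] treat this coefficient as random and average the resulting certainty equivalents. Their criterion is time-inconsistent, so they look for an equilibrium between the decision maker's successive selves.

Kang, Gou and Huang brought this criterion to reinsurance, first under Heston's model [7] and then in [8], where capital flows depend on past wealth as in Shen and Zeng [14]. For power utility, [8] treats a Black–Scholes market with finitely many risk aversions below one. It finds that the insurance and financial markets influence each other's equilibrium strategies even though they are independent.

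For power utility and deterministic coefficients, equilibria are now well understood. Liang, Wang and Xia [10] prove existence and uniqueness among deterministic strategies. Cheng, Liang, Wang and Xia [3] find all deterministic equilibria in closed form, and show that the least risk-averse type takes over as investment opportunities accumulate. Liang, Xia and Yuan [11] derive first-order conditions for general law-dependent preferences with random coefficients. The precommitment problem is studied by Xia [15].

This leaves a basic question: **how much can the insurer lose by following an equilibrium, and does the interaction between the two markets found in [8] affect that loss?** We know of no earlier market-independent bound for this criterion. The closest result is due to Balter and Schweizer [1], who give tight bounds on a different loss, caused by offering heterogeneous agents a finite menu of lognormal payoffs. Worst-case ratios between equilibrium and optimal behaviour have also been studied for present-biased agents on graphs [9].

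The main difficulty is that equilibria in a general market are not explicit, and we cannot assume that they are unique. We therefore use Burkholder's method [2] and look for a function that turns the loss into a supermartingale in every market at once. We work under the marginal-utility measure of the least risk-averse type, a device familiar from turnpike theory [5]. Under this measure a function of one variable suffices. For the converse, we first design a terminal payoff and then construct a market in which it is an equilibrium.

The contributions are as follows.

1. We bound the loss of every equilibrium in every stock market, provided $\gamma_1>1$ or $p$ exceeds a threshold (Theorem 4.1).
2. If $\gamma_1<1$, no bound exists when $p$ is at most an explicit positive number depending only on $\gamma_1$ (Theorem 5.1).
3. For two possible risk aversions, the bound and the threshold of Theorem 4.1 are exact (Theorem 5.2).
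4. If all $\gamma_i<1$ and the stock has a bounded Sharpe ratio, an independent, profitable insurance business removes the phase transition (Theorem 6.1).

Sections 2 and 3 describe the model and the problem. Sections 4 and 5 give the upper and lower bounds. Section 6 studies the insurance business, Section 7 evaluates the bounds for the parameters of [8], and Section 8 concludes. The longer proofs are in the appendices.

## 2 Model setup

Let $W=(W_1,\dots,W_\ell)$, $\ell\ge2$, be a Brownian motion on $[0,T]$ with its augmented filtration. We write $\mathbb E_t$ for conditional expectation, $\mathcal E$ for the stochastic exponential, and $K$ for a constant that may change from line to line.

### 2.1 Surplus process

With retention $q(t)\ge0$, the surplus has increments $a(\eta+\eta_2q(t))\,dt+bq(t)\,dW_1(t)$, where $a,b>0$ and $\eta\le0\le\eta_2$. Retained risk has the constant Sharpe ratio $\theta_1=a\eta_2/b$. The case $\eta=\eta_2=0$ describes an investor with no insurance profits.

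### 2.2 Financial market

The interest rate $r$ is constant, and the stock satisfies
$$\frac{dS_1(t)}{S_1(t)}=r\,dt+\sigma(t)\big(\theta_2(t)\,dt+dW_2(t)\big).$$
A *stock market* is any pair of progressively measurable processes $\sigma>0$ and $\theta_2$ that are almost surely square integrable in time. This includes the Black–Scholes and CEV models of [8] and the Heston model of [7]. We call the market *regular* if $\theta_2$ is bounded and adapted to $W_2$. Put $\theta=(\theta_1,\theta_2,0,\dots,0)$.

### 2.3 Wealth process with delay

Let $\pi(t)$ be the amount held in the stock, and set
$$M_1(t)=\int_{-h}^0e^{\alpha s}X(t+s)\,ds,\qquad M_2(t)=X(t-h).$$
As in [8], $X=x_0>0$ on $[-h,0]$ and
$$dX=(AX+BM_1+CM_2+a\eta)\,dt+dI,\qquad dI=bq(\theta_1dt+dW_1)+\sigma\pi(\theta_2dt+dW_2),$$
where $B,C\ge0$ and $A=r-B-C$. The insurer values $X(T)+\beta M_1(T)$, with $\beta\ge0$.

Let $X^0$ be the solution for $I=0$. Let $\chi$ solve the homogeneous delay equation with $\chi(0)=1$ and $\chi=0$ before time zero. Since $B,C\ge0$, we have $\chi(t)\ge e^{At}$ for $t\ge0$. Variation of constants (see, e.g., [12]) gives $X(t)=X^0(t)+\int_0^t\chi(t-s)\,dI(s)$. Hence $X(T)+\beta M_1(T)=P_T$, where
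$$P_t=P_0+\int_0^t\phi\,dI,\qquad \phi(t)=\chi(T-t)+\beta\int_{-h}^0e^{\alpha s}\chi(T-t+s)\,ds>0,$$
and $P_0$ is the terminal performance of $X^0$. Thus $P_t$ is the performance that the insurer locks in if she stops taking risk at time $t$.

We assume $P_0>0$ and require $P>0$. In terms of the *exposure* $u=\phi\,(bq,\sigma\pi,0,\dots,0)/P$,
$$dP^u_t=P^u_t\,u_t\cdot(\theta_t\,dt+dW_t),\qquad u_t\in\mathcal K:=[0,\infty)\times\mathbb R\times\{0\}^{\ell-2}.\tag{2.1}$$
Under assumption (A2) of [8] and $\eta=0$, one has $P_t=e^{(A+\beta)(T-t)}(X(t)+\beta M_1(t))$. Neither restriction is needed here.

## 3 Problem formulation and equilibrium condition

The risk aversion takes values $0<\gamma_1<\dots<\gamma_n$, all different from $1$, with probabilities $p_i>0$, where $n\ge2$. Write
$$\kappa_i=1-\gamma_i,\quad \Delta_i=\gamma_i-\gamma_1,\qquad \gamma=\gamma_1,\quad\kappa=\kappa_1,\quad p=p_1,\quad\Delta=\Delta_n.$$

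Let $F>0$ be a payoff with $\mathbb E[F^{\kappa_i}]<\infty$ for all $i$. Its certainty equivalents $c_i(t)=(\mathbb E_t[F^{\kappa_i}])^{1/\kappa_i}$ satisfy $c_1\ge\dots\ge c_n$. By martingale representation,
$$d\log c_i=Z_i\cdot dW-\tfrac12\kappa_i|Z_i|^2dt.\tag{3.1}$$
Define
$$J=\sum_ip_ic_i,\qquad w_i=\frac{p_ic_i}{J},\qquad m=\sum_iw_i\kappa_iZ_i,\qquad\varpi=\sum_iw_i\gamma_i.$$
Let $\mathbb Q_i$ have density $F^{\kappa_i}/\mathbb E[F^{\kappa_i}]$. Then $W^{(i)}=W-\int\kappa_iZ_i\,dt$ is a $\mathbb Q_i$-Brownian motion.

**Definition 3.1.** A *strategy* is a progressively measurable, $\mathcal K$-valued process $u$ with $\int_0^T|u|^2dt<\infty$ almost surely. It is *admissible* if $\mathbb E[(P^u_T)^{\kappa_i}]<\infty$ for all $i$. Its reward $J_t(u)$ and the other quantities above are those of $F=P^u_T$.

**Definition 3.2.** A *deviation* from an admissible $\hat u$ is a process $v$ such that $\hat u+v$ is a strategy and $\log(P^{\hat u+v}/P^{\hat u})$ is bounded. We call $\hat u$ an *equilibrium* if, for every deviation $v$, the positive part of
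$$\varepsilon^{-1}\big[J_t(\hat u+v\mathbf 1_{[t,t+\varepsilon)})-J_t(\hat u)\big]\tag{3.2}$$
tends to zero in $dt\otimes d\mathbb P$-measure as $\varepsilon\downarrow0$.

This is a version of the open-loop notion of [6, 11]: later selves keep their exposures. The next lemma is the corresponding form of the first-order condition in [11].

**Lemma 3.1.** An admissible $\hat u$ is an equilibrium if and only if, almost everywhere, $\hat u$ is the Euclidean projection of $\theta+m$ onto $\mathcal K$. Equivalently,
$$v\cdot(\theta+m-\hat u)\le0\quad\text{whenever }\hat u+v\in\mathcal K.\tag{3.3}$$

*Proof.* See Appendix A. ∎

**Remark 3.1.** For constant $\theta$ and deterministic $\hat u$, we have $Z_i=\hat u$, and the condition becomes $\hat u=\theta/\varpi$. This is the strategy in Section 5.2 of [8].

We compare equilibria with two benchmarks, both suprema over admissible strategies:
$$J^*=\sup_uJ_0(u),\qquad V=\sup_u\big(\mathbb E[(P^u_T)^\kappa]\big)^{1/\kappa}.$$
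The first is the committed value. The second is the largest certainty equivalent that any type can obtain. Fix the distribution of risk aversion, the horizon, and the insurance and delay parameters. Set
$$\mathcal P=\sup\frac{J^*}{J_0(\hat u)},\qquad\mathcal L=\sup\frac{V}{J_0(\hat u)},$$
where the suprema run over all stock markets and all their equilibria. Since $pV\le J^*\le V$,
$$p\mathcal L\le\mathcal P\le\mathcal L.\tag{3.4}$$

## 4 A bound valid in every market

For a parameter $\delta\ge0$, consider the equation
$$w(1-w)k'(w)=\kappa k(1+k)+\frac{\kappa^2(w+k)^2}{\Lambda},\qquad\Lambda=\gamma-\frac{\delta w^2}{k},\tag{4.1}$$
with the initial condition
$$\lim_{w\downarrow0}\frac{k(w)}{w^2}=y_0:=\frac1\gamma\Big(\delta+\frac{\kappa^2}{1+\gamma}\Big).\tag{4.2}$$

**Lemma 4.1.** Problem (4.1)–(4.2) has a unique maximal solution $k_\delta$ in $(0,1)$. Denote its domain by $(0,1-p^*_\delta)$. On this domain $k_\delta>0$ and $\Lambda>0$. Put
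$$R_\delta(p)=\exp\int_0^{1-p}\frac{k_\delta(w)}{w(1-w)}\,dw\quad\text{for }p>p^*_\delta,\qquad R_\delta(p)=\infty\quad\text{for }p\le p^*_\delta.$$

(i) If $\gamma<1$, then $0<p^*_\delta<1$, and $R_\delta(p)\to\infty$ as $p\downarrow p^*_\delta$.

(ii) If $\gamma>1$, then $p^*_\Delta=0$ and $R_\Delta(p)\le p^{1-\gamma_n}$. Moreover, $R_\Delta(p)=p^{1-\gamma_n+o(1)}$ as $p\downarrow0$.

(iii) If $\gamma<1$, then $1-p^*_0$ is the unique zero in $(0,1)$ of
$$H(w)={}_2F_1\Big(\tfrac12+\sqrt{\tfrac14+\kappa^2},\ \tfrac12-\sqrt{\tfrac14+\kappa^2};\ \gamma;\ w\Big).$$
For $p>p_0^*$ we have $R_0(p)=p^\kappa H(1-p)^{-\gamma/\kappa}$. Also $p_0^*\ge1-\gamma/\kappa^2$.

*Proof.* See Appendix B. ∎

The variable $w$ will be the total weight $1-w_1$ of the more cautious types. It is a function of the *dispersion*
$$D=\log\frac{(1-p)c_1}{\sum_{i\ge2}p_ic_i}\ge0,\qquad w=w(D)=\frac{(1-p)e^{-D}}{p+(1-p)e^{-D}}.$$
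Note that $D_T=0$ and $dw/dD=-w(1-w)$. Let $\langle\cdot\rangle$ denote the average over $i\ge2$ with weights $w_i/w$. Put $\xi_i=Z_i-Z_1$ and $\xi=\langle\xi_i\rangle$.

**Lemma 4.2.** Let $\hat u$ be admissible, let $\hat u+v$ be a strategy, and put $N=P^{\hat u+v}/P^{\hat u}$. Let $\Phi=\log N+\Psi(D)$, where $\Psi'(D)=k:=k_\Delta(w(D))$. While $w<1-p^*_\Delta$,
$$\frac{de^{\kappa\Phi}}{\kappa e^{\kappa\Phi}}=\Big[v\cdot(\theta+m-\hat u)-\tfrac12\mathcal S\Big]dt+(v-k\xi)\cdot dW^{(1)},\tag{4.3}$$
where
$$\mathcal S=\Lambda\Big|v+\frac{\kappa(w+k)}{\Lambda}\xi\Big|^2+k\Big\langle\Delta_i\Big|Z_i-\frac wkv\Big|^2\Big\rangle+k\gamma\big\langle|\xi_i-\xi|^2\big\rangle+\frac{w^2}{k}\langle\Delta-\Delta_i\rangle|v|^2\ge0.$$

*Proof.* See Appendix C. ∎

**Theorem 4.1.** Assume $p>p^*_\Delta$. In every stock market, every equilibrium $\hat u$ satisfies
$$J^*\le V\le R_\Delta(p)\,c_1(0)\le\frac{R_\Delta(p)}{p}\,J_0(\hat u).$$
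Hence $\mathcal L\le R_\Delta(p)/p$.

*Proof.* See Appendix C. ∎

**Corollary 4.1.** If $\gamma_1>1$, every equilibrium in every stock market satisfies $J_0(\hat u)\ge p^{\gamma_n}V\ge p^{\gamma_n}J^*$.

**Corollary 4.2.** If $p>p^*_\Delta$, a stock market with $J^*=\infty$ has no equilibrium.

**Remark 4.1.** The theorem needs no Markov structure, no completeness, and no integrability beyond admissibility. It does not assert that an equilibrium exists in a given market.

## 5 Worst-case markets

Let $\widetilde W$ be a one-dimensional Brownian motion. A *test* consists of a horizon $S$, a functional $G>0$ of $\widetilde W$ on $[0,S]$ with all $\mathbb E[G^{\kappa_i}]$ finite, and a bounded progressively measurable process $v$. With $m$ computed from the payoff $G$, define the *gain* $g$ of the test by
$$N_t=\exp\int_0^t\Big(v\,d\widetilde W-vm\,ds-\tfrac12v^2ds\Big),\qquad g=\Big(\frac{\mathbb E[(GN_S)^\kappa]}{\mathbb E[G^\kappa]}\Big)^{1/\kappa}.\tag{5.1}$$
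No market appears in this definition. The next lemma supplies one.

**Lemma 5.1.** If a test has gain $g$, then $\mathcal L\ge g/p$, even if the supremum defining $\mathcal L$ is restricted to regular markets.

*Proof.* See Appendix D. ∎

### 5.1 The case of $n$ possible risk aversions

**Theorem 5.1.** If $\gamma_1<1$, then $\mathcal L\ge R_0(p)/p$, even over regular markets. In particular, $\mathcal P=\mathcal L=\infty$ whenever $p\le p_0^*$.

*Proof.* See Appendix E. ∎

**Remark 5.1.** The number $p_0^*>0$ depends only on $\gamma_1$. Thus an arbitrarily narrow range of risk aversions can cost an arbitrarily large share of the committed value. For $\gamma_1=0.1$, Lemma 4.1(iii) shows that this happens for every $p\le0.87$.

### 5.2 Special case with two possible risk aversions

**Theorem 5.2.** If $n=2$, then
$$\mathcal L=\frac{R_\Delta(p)}{p},\qquad R_\Delta(p)\le\mathcal P\le\frac{R_\Delta(p)}{p}.$$
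The same holds if the suprema are restricted to regular markets.

*Proof.* See Appendix E. ∎

**Corollary 5.1.** Let $n=2$. If $\gamma_1<1$, then $\mathcal P<\infty$ if and only if $p>p^*_\Delta$. If $\gamma_1>1$, then $\mathcal L=p^{-\gamma_2+o(1)}$ as $p\downarrow0$, so the exponent in $J_0(\hat u)\ge p^{\gamma_2}V$ cannot be lowered.

**Remark 5.2.** The Black–Scholes equilibrium of [8] shows no transition. Let $n=2$ and let $\theta\ne0$ be constant. Then $\hat u=\theta/(\gamma+\Delta w)$ and $dD=-\frac12\Delta|\hat u|^2dt$, so
$$\log\frac{V}{c_1(0)}=\frac\gamma2\int_0^T\Big|\hat u-\frac\theta\gamma\Big|^2dt=\frac\Delta\gamma\int_0^{D_0}w(x)^2dx.$$
As $T\to\infty$, the ratio $pV/J_0(\hat u)$ increases to $R^{\rm BS}(p)=(e^{p-1}/p)^{\Delta/\gamma}$. This is always finite, and it tends to $1$ as $\Delta\to0$.

## 6 The effect of the insurance business

The lower bounds above use Sharpe ratios that are bounded in each market, but not uniformly over markets. Under a uniform bound, the insurance business changes the answer.

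**Theorem 6.1.** Assume $\gamma_n<1$ and fix $\bar\theta>0$.

(i) Suppose that $\theta_1>0$, that $|\theta_2|\le\bar\theta$, and that $\theta_2$ is adapted to $(W_2,\dots,W_\ell)$. Then for every horizon, every equilibrium satisfies
$$J^*\le V\le\exp\big\{K\big(1+\bar\theta^2/\theta_1^2\big)\big\}\,J_0(\hat u),$$
where $K$ depends only on the distribution of risk aversion.

(ii) Suppose that $\eta=\eta_2=0$. Suppose also that $p\le p_0^*$, or that $n=2$ and $p\le p_\Delta^*$. Then $J^*/J_0(\hat u)$ is unbounded over horizons, regular markets with $|\theta_2|\le\bar\theta$, and their equilibria.

*Proof.* See Appendix F. ∎

**Remark 6.1.** This gives a welfare meaning to the interaction between markets observed in [8]. The proof shows that independent claim risk keeps the certainty equivalents apart until a time of order $\theta_1^{-2}$ before the horizon. Until then the weight of the least risk-averse type stays above $p^*_\Delta$, so Lemma 4.2 applies.

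## 7 Numerical illustrations

The experiments in [8] use $\gamma_1=0.5$ and $\gamma_2=0.9$, with $p=0.5$ or $p=0.8$. For $y=k_\Delta/w^2$, problem (4.1)–(4.2) becomes
$$w(1-w)\frac{y'}{y}+\frac32-2w-\frac{w^2y}{2}-\frac{(1+wy)^2}{2y-1.6}=0,\qquad y(0)=\frac{17}{15}.$$

For $y=6/(5-8w)$, the left side has the sign of $5+60w-163.2w^2+64w^3$. This polynomial is concave on $[0,\frac12]$ and positive at both endpoints.

For $y=3/(3-4w)$, the left side has the sign of $-3.6+25.2w-49.2w^2+16w^3$. Its maximum on $[0,\frac34]$ is $-0.036$, attained at $w=0.3$.

These two functions start above and below $17/15$, respectively. By comparison, $\frac14\le p^*_\Delta<\frac12$, and for $p\ge\frac12$,
$$p^3\Big(\frac{4p-1}{3}\Big)^{-9/4}\le R_\Delta(p)\le p^2\Big(\frac{8p-3}{5}\Big)^{-5/4}.$$

**Table 1.** The supremum of $pV/J_0(\hat u)$ for $\gamma_1=0.5$ and $\gamma_2=0.9$.

| $p$ | Black–Scholes equilibrium of [8] | All markets and equilibria |
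|---|---|---|
| $0.8$ | $1.019$ | between $1.028$ and $1.037$ |
| $0.5$ | $1.167$ | between $1.48$ and $1.87$ |
| $0.25$ | $1.664$ | $\infty$ |

Both cases of [8] lie on the bounded side of the transition. At $p=0.5$, however, there are markets in which commitment raises the insurer's value by 48%.

## 8 Conclusions

For power utility with finitely many risk aversions different from one, the cost of time consistency is bounded over all stock markets when $\gamma_1>1$. When $\gamma_1<1$, it is bounded if $\gamma_1$ is likely enough and unbounded if it is not. The delay plays no part in these bounds.

Two gaps remain. For $n\ge3$ and $\gamma_1<1$, we have not decided the range $p_0^*<p\le p^*_\Delta$. For $n=2$ we have found $\mathcal L$ exactly, but $\mathcal P$ only within the factor $1/p$.

## Appendices

### A Proof of Lemma 3.1

We first record a fact about a bounded Itô process $U$ with drift $f$, held constant after $T$:
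$$\varepsilon^{-1}\mathbb E_t[U_{t+\varepsilon}-U_t]\to f_t\quad\text{in measure}.\tag{A.1}$$
Let $\tau_j=\inf\{t:\int_0^t|f|\,ds\ge j\}$, with $\inf\emptyset=\infty$. For $U$ stopped at $\tau_{j+1}$, the convergence holds in $L^1$ by Lebesgue's differentiation theorem. On $\{t<\tau_j\}$, the error caused by stopping has $L^1$ norm at most $2\|U\|_\infty\mathbb P(\tau_{j+1}<\tau_j+\varepsilon)$, which tends to zero. Letting $j\to\infty$ proves (A.1). The same argument works under each $\mathbb Q_i$.

For $N=P^{\hat u+v}/P^{\hat u}$, equation (2.1) gives
$$d\log N=\Big[v\cdot(\theta-\hat u+\kappa_iZ_i)-\tfrac12|v|^2\Big]dt+v\cdot dW^{(i)}.\tag{A.2}$$
Deviating on $[t,t+\varepsilon)$ multiplies $c_i(t)$ by $\big(\mathbb E^{\mathbb Q_i}_t[N_{t+\varepsilon}^{\kappa_i}]/N_t^{\kappa_i}\big)^{1/\kappa_i}$. Apply (A.1) to $N^{\kappa_i}$ under $\mathbb Q_i$ and sum over $i$. The quotient (3.2) then converges in measure to
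$$J_t(\hat u)\Big[v\cdot(\theta+m-\hat u)-\tfrac12\varpi|v|^2\Big].\tag{A.3}$$
So (3.3) is sufficient.

Conversely, let $e=\operatorname{proj}_{\mathcal K}(\theta+m)-\hat u$, so that $e\cdot(\theta+m-\hat u)\ge|e|^2$. Take $v=e/(1+\gamma_n)$ until $|\log N|$ reaches $j$, and $v=0$ afterwards. This is a deviation. Before the stopping time, (A.3) is positive wherever $e\ne0$. Letting $j\to\infty$ shows that an equilibrium has $e=0$ almost everywhere. ∎

### B Proof of Lemma 4.1

Let a dot denote differentiation in $s=\log(w/(1-w))$, and put $y=k/w^2$. Equation (4.1) becomes
$$\dot w=w(1-w),\qquad\dot y=y\Big[\kappa(1+w^2y)-2(1-w)+\frac{\kappa^2(1+wy)^2}{\gamma y-\delta}\Big].$$
The point $(0,y_0)$ is a saddle, with eigenvalues $1$ and $-\gamma\kappa^2y_0/(\gamma y_0-\delta)^2$. Its stable direction is the $y$-axis. The branch of its unstable manifold in $w>0$ is therefore the unique solution satisfying (4.2).

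In a strip just above $y=\delta/\gamma$ we have $\dot y>0$. So the orbit stays away from that line, and $k,\Lambda>0$. It can end before $w=1$ only if $k\to\infty$.

(i) Since $\kappa>0$ and $\Lambda\le\gamma$, we have $\dot k\ge\kappa k^2/\gamma$. Hence $k$ blows up at a finite $s$, which means $p^*_\delta>0$. Near the blow-up $\dot k\le Kk^2$, so $\int k\,ds\ge K^{-1}\int d\log k=\infty$.

(ii) Let $\delta=\Delta$ and $\bar k=\Delta-\kappa=\gamma_n-1$. The right side of (4.1) equals $\kappa\Pi/\Lambda$, where
$$\Pi(w,k)=k^2+(\gamma+2\kappa w-\Delta w^2)k-\bar kw^2.$$
We have $\Pi(w,\bar kw)=\bar kw(1-w)(\gamma+\Delta w)>0$. As $\kappa<0$, the solution cannot reach the line $k=\bar kw$ from below. Hence $p^*_\Delta=0$ and $R_\Delta(p)\le p^{-\bar k}$.

Also $\Pi(1,k)=(k+1)(k-\bar k)$. So if $w$ is close to $1$ and $k\le\bar k-\varepsilon$, then $\dot k\ge|\kappa|\varepsilon/(2\gamma)$. Thus $k\to\bar k$ as $w\to1$, which gives the asymptotic formula.

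(iii) The function $H$ solves $w(1-w)H''+(\gamma-2w)H'+\kappa^2H=0$. Therefore $\zeta=w(1-w)H'/H$ satisfies
$$\dot\zeta=\kappa\zeta-\kappa^2w(1-w)-\zeta^2.$$
It follows that $k=-\kappa w-\gamma\zeta/\kappa$ solves (4.1) with $\delta=0$. Since $H'(0)=-\kappa^2/\gamma$, we have $k=O(w^2)$, and comparing coefficients of $w^2$ gives (4.2). Hence $k=k_0$. It blows up at the first zero of $H$, and integration gives the formula for $R_0$.

The Taylor coefficients of $H$ satisfy $H_0=1$ and
$$H_{j+1}=\frac{j(j+1)-\kappa^2}{(j+1)(j+\gamma)}H_j.$$
They are negative for $j\ge1$. So $H$ is decreasing and $H(w)\le1-\kappa^2w/\gamma$, which proves the remaining claims. ∎

### C Proofs of Lemma 4.2 and Theorem 4.1

By (3.1) and Itô's formula,
$$\frac{d(c_i/c_1)}{c_i/c_1}=\tfrac12\big(\Delta_i|Z_i|^2+\gamma|\xi_i|^2\big)dt+\xi_i\cdot dW^{(1)}.$$
Averaging over $i\ge2$ and taking the logarithm gives
$$dD=-\tfrac12\Big(\langle\Delta_i|Z_i|^2\rangle+\gamma\langle|\xi_i-\xi|^2\rangle-\kappa|\xi|^2\Big)dt-\xi\cdot dW^{(1)}.$$
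We also have
$$m-\kappa Z_1=w\big(\kappa\xi-\langle\Delta_iZ_i\rangle\big),\qquad\Psi''(D)=-\dot k.$$
Combine these with (A.2) for $i=1$. The volatility of $\Phi$ is $v-k\xi$. The drift on the left of (4.3) is $v\cdot(\theta+m-\hat u)$ plus
$$\Big\langle\Delta_i\Big(wv\cdot Z_i-\frac k2|Z_i|^2\Big)\Big\rangle-\frac{k\gamma}2\langle|\xi_i-\xi|^2\rangle-\frac\gamma2|v|^2-\kappa(w+k)v\cdot\xi+\frac{\kappa k(1+k)-\dot k}{2}|\xi|^2.$$
Complete the square in each $Z_i$, and substitute $\kappa k(1+k)-\dot k=-\kappa^2(w+k)^2/\Lambda$ from (4.1). The expression becomes $-\mathcal S/2$. This proves Lemma 4.2.

Now let $\hat u$ be an equilibrium and $p>p^*_\Delta$. Then $w\le1-p<1-p^*_\Delta$ at all times. Normalize $\Psi(0)=0$, so that $0\le\Psi\le\log R_\Delta(p)$ and $\Phi_T=\log N_T$. By (3.3), the drift in (4.3) is nonpositive. The type-1 certainty equivalent of $u=\hat u+v$ is
$$c_1(0)\big(\mathbb E^{\mathbb Q_1}[N_T^\kappa]\big)^{1/\kappa}.$$

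If $\kappa>0$, then $e^{\kappa\Phi}$ is a positive local supermartingale under $\mathbb Q_1$. Hence $\mathbb E^{\mathbb Q_1}[N_T^\kappa]\le R_\Delta(p)^\kappa$, as required.

If $\kappa<0$, fix $\lambda\in(0,1)$. The process $\lambda P^{\hat u}+(1-\lambda)P^u$ is generated by a strategy, because $\mathcal K$ is convex. For this strategy $e^{\kappa\Phi}$ is a bounded submartingale. Therefore
$$(1-\lambda)^\kappa\,\mathbb E^{\mathbb Q_1}[N_T^\kappa]\ge\mathbb E^{\mathbb Q_1}\big[(\lambda+(1-\lambda)N_T)^\kappa\big]\ge R_\Delta(p)^\kappa.$$
Let $\lambda\downarrow0$ and raise to the power $1/\kappa$.

In both cases $V\le R_\Delta(p)c_1(0)$. Finally, $J_0(\hat u)\ge pc_1(0)$. ∎

### D Proof of Lemma 5.1

We use the Clark–Ocone formula [13]. For a Lipschitz functional $\Theta$ of a Brownian path, in the uniform norm, the integrand of the martingale $\mathbb E_t[\Theta]$ is the conditional expectation of the Malliavin derivative. It is thus bounded by the Lipschitz constant. If $\Theta$ also has a Lipschitz Fréchet derivative, the integrand is Lipschitz in the path.

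**Step 1: the payoff.** By truncation and approximation, choose $G_j$ such that $G_j^{\kappa_i}\to G^{\kappa_i}$ in $L^1$ for all $i$, and $\log G_j$ is a bounded smooth function, with bounded derivatives, of finitely many values of $\widetilde W$. Choose $\varepsilon_j\downarrow0$. Realize $\widetilde W$ as the increments of $W_2$ on $[T-\varepsilon_j,T]$, rescaled to $[0,S]$.

Fix $j$. Let $z$ take values in $[0,\theta_1/\gamma]$ and be adapted to these increments, so that $z$ is deterministic before $T-\varepsilon_j$. The payoff $F=G_j\exp\int_0^Tz\,dW_1$ has
$$c_i(t)=e^{\int_0^tz\,dW_1}\Big(\mathbb E_t\Big[G_j^{\kappa_i}e^{\frac12\kappa_i^2\int_t^Tz^2ds}\Big]\Big)^{1/\kappa_i}.\tag{D.1}$$
The first factor cancels from the weights. So $\mathcal Tz:=\theta_1/\varpi$ is a process of the same kind as $z$.

Let $|\cdot|_0,|\cdot|_1,|\cdot|_2$ be the supremum norms of a path functional and of its first two Fréchet derivatives. Conditional expectation increases none of them. Hence
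$$|(\mathcal Tz-\mathcal Tz')_t|_0\le K\int_t^T|z_s-z'_s|_0\,ds,\qquad|(\mathcal Tz)_t|_1\le K\Big(1+\int_t^T|z_s|_1\,ds\Big).$$
Once first derivatives are bounded, the second inequality also holds for $|\cdot|_2$. Picard iteration from $z=0$ therefore converges uniformly, with bounded first and second derivatives. The limit satisfies $\varpi z=\theta_1$ and has a bounded Lipschitz derivative, uniformly in $t$.

For this $z$, every $Z_i$ has first component $z$. By Clark–Ocone, the $Z_i$ and $m$ are bounded Lipschitz functionals of the path of $W_2$.

**Step 2: the market.** Let $\mathbb Q_0$ have density $\mathcal E(\int m\cdot dW)_T$, and put $W^{(0)}=W-\int m\,dt$. By Gronwall's inequality, $W_2$ is an adapted Lipschitz function of $W_2^{(0)}$. Conditioning on $W^{(0)}_2$ gives
$$U_t:=\mathbb E^{\mathbb Q_0}_t[1/F]=\mathcal E\Big(-\int z\,dW_1^{(0)}\Big)_t\ \mathbb E^{\mathbb Q_0}_t\Big[G_j^{-1}e^{\int_0^T(z^2/2-zm_1)\,ds}\Big].$$
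The last random variable is a Lipschitz functional of $W_2^{(0)}$, bounded away from zero. Thus $dU=-U\hat u\cdot dW^{(0)}$, where $\hat u=(z,\hat u_2,0,\dots,0)$ is bounded and adapted to $W_2$.

Define $\theta_2=\hat u_2-m_2$ and $\sigma=1$. This is a regular market. Also $\hat u_1-m_1=\varpi z=\theta_1$, so $\hat u=\theta+m$. By Itô's formula, $P_0U_0/U$ solves (2.1) with exposure $\hat u$. So $P^{\hat u}_T$ is a constant multiple of $F$, and $\hat u$ is an equilibrium by Lemma 3.1.

**Step 3: the limit.** Add the rescaled process $v$ to the stock exposure on $[T-\varepsilon_j,T]$. By (A.2), this multiplies $P_T^{\hat u}$ by $N^j_S$. Here $N^j$ is given by (5.1), with $m$ replaced by the rescaled second component $m^j$ from Step 1.

Regard these objects as functionals of one Brownian motion $\widetilde W$. We have
$$G_j^{\kappa_i}\exp\Big(\tfrac12\kappa_i^2\int_{T-\varepsilon_j}^Tz^2ds\Big)\to G^{\kappa_i}\quad\text{in }L^1.$$
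So the associated martingales converge uniformly in probability, and their integrands converge in $L^2(ds)$ in probability. The limiting martingales are continuous and positive. Hence $\int_0^S|m^j-m|^2ds\to0$ and $N_S^j\to N_S$ in probability.

For $\lambda\in(0,1)$, the payoff $P^{\hat u}_T(\lambda+(1-\lambda)N^j_S)$ comes from a bounded, hence admissible, strategy. Use Fatou's lemma if $\kappa>0$. If $\kappa<0$, use the $L^1$ convergence above and the boundedness of $(\lambda+(1-\lambda)N^j_S)^\kappa$. In both cases $\liminf_jV/c_1(0)\ge(1-\lambda)g$, and we may let $\lambda\downarrow0$.

By (D.1), $\limsup_jc_i(0)/c_1(0)$ is at most the corresponding ratio $\varrho_i$ for $G$. Consequently
$$\mathcal L\ge\frac{g}{p+\sum_{i\ge2}p_i\varrho_i}.$$

Finally, prefix the test with one unit of time in which $v=0$, and multiply $G$ by $e^{xY}$, where $Y$ is the Brownian increment over that unit. The gain is unchanged, while $\varrho_i$ is multiplied by $e^{-\Delta_ix^2/2}$. Letting $x\to\infty$ proves the lemma. ∎

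### E Proofs of Theorems 5.1 and 5.2

We treat two cases together.

- Case I: $n=2$ and $\delta=\Delta$.
- Case II: $\kappa>0$, $n$ is arbitrary, and $\delta=0$.

Let $\bar g\ge1$ be the supremum of the gains of all tests. By Lemma 5.1, Theorem 4.1 and (3.4), it suffices to prove $\bar g\ge R_\delta(p)$. We may assume $\bar g<\infty$. The idea is to run one round with equality in Lemma 4.2, and to continue with a nearly optimal test if the dispersion becomes large.

**Step 1: one round.** Fix $d_0>0$ with $w(d_0)<1-p^*_\delta$. Regard $w$, $k=k_\delta(w)$ and $\Lambda$ as functions on $[d_0,\infty)$, and set
$$v=-\frac{\kappa(w+k)}{\Lambda},\qquad Z_2=\begin{cases}wv/k&\text{in Case I},\\0&\text{in Case II},\end{cases}\qquad Z_1=Z_2-1.$$
Put $\kappa'=\kappa-\delta$. Take $d_1>d_0$ and $d_2\ge d_1+1$, and solve
$$dD=-\tfrac12\big(\kappa Z_1^2-\kappa'Z_2^2\big)dt-d\widetilde W,\quad D_0=d_1,\qquad dL=Z_1\,d\widetilde W-\tfrac12\kappa Z_1^2dt,\quad L_0=0.$$
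Stop at $\tau$, the minimum of a constant $S$ and the exit time of $D$ from $(d_0,d_2)$. All coefficients are bounded up to $\tau$. Define $N$ by (5.1) with $m=(1-w)\kappa Z_1+w\kappa'Z_2$.

The Itô computation in Appendix C applies with exponents $\kappa,\kappa'$ and $\xi=1$. Our choices make its drift vanish. Thus
$$e^{\kappa L}N^\kappa\exp\Big(\kappa\int_{d_1}^Dk\Big)=\mathcal E\Big(\kappa\int(Z_1+v-k)\,d\widetilde W\Big).$$
Let $\widetilde{\mathbb Q}$ be the measure with this density at $\tau$. For bounded $f$,
$$\mathbb E\big[e^{\kappa L_\tau}N_\tau^\kappa f(D_\tau)\big]=\mathbb E^{\widetilde{\mathbb Q}}\Big[\exp\Big(\kappa\int_{D_\tau}^{d_1}k\Big)f(D_\tau)\Big].\tag{E.1}$$

Under $\widetilde{\mathbb Q}$, the process $D$ has unit volatility and drift $\frac12\kappa-\frac12\delta Z_2^2-\kappa(v-k)$. Since $\kappa<1$ and $v,k\to0$ at infinity, this drift is at most $\frac12$ for large $D$. Its scale density $\mathfrak s$ therefore satisfies $\mathfrak s(x')\le Ke^{x-x'}\mathfrak s(x)$ for $d_0\le x'\le x$.

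As $S\to\infty$, the probability of exit tends to one, and the probability of exit at $d_0$ tends to
$$\vartheta=\frac{\int_{d_1}^{d_2}\mathfrak s}{\int_{d_0}^{d_2}\mathfrak s}\ge K^{-1}e^{-d_1}.\tag{E.2}$$
Here $K$ is independent of $d_1$ and $d_2$.

**Step 2: continuation.** Take any test $(G',v')$ with gain $g'\ge1$, normalized so that $\mathbb E[G'^\kappa]=1$. We use $v=0$ on $[\tau,\tau+1]$, and evaluate $(G',v')$ on the Brownian increments after $\tau+1$.

*Case I.* Let $D'$ be the initial dispersion of $G'$, and take $d_2\ge D'$. Put $Y=\widetilde W_{\tau+1}-\widetilde W_\tau$.

- On $\{D_\tau=d_2\}$, set $G=e^{L_\tau+xY-\kappa x^2/2}G'$ with $x^2=2(d_2-D')/\Delta$, and continue with $v'$.
- Otherwise, set $G=e^{L_\tau+xY-\kappa x^2/2}$ with $x^2=2D_\tau/\Delta$, and continue with $v=0$.

At time $\tau$ the certainty equivalents of $G$ are $e^{L_\tau}$ and $e^{L_\tau-D_\tau}$. Since $e^{\kappa L}$ and $e^{\kappa_2(L-D)}$ are martingales, they equal $e^L$ and $e^{L-D}$ throughout $[0,\tau]$. So $G$ generates the process $m$ of Step 1. The $\kappa$-th power of the gain of this test is (E.1), with $f(d_2)=g'^\kappa$ and $f=1$ elsewhere.

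*Case II.* Here $L=D-d_1$, and $e^{\kappa D}$ is a martingale. For large $x$, use the increment over $[\tau,\tau+1]$ to draw an event of conditional probability $(e^{\kappa D_\tau}-1)/(x^\kappa-1)$. On this event set $G=xG'$ and continue with $v'$. Otherwise set $G=1$ and continue with $v=0$. For $t\le\tau$,
$$c_i(t)^{\kappa_i}=1+(e^{\kappa D_t}-1)\,\frac{x^{\kappa_i}\mathbb E[G'^{\kappa_i}]-1}{x^\kappa-1}.$$
Thus $c_1=e^D$. For $i\ge2$, as $x\to\infty$, the process $c_i$ tends to $1$ and its volatility tends to $0$, uniformly on $[0,\tau]$. So the process $m$ of $G$ converges uniformly to that of Step 1. The $\kappa$-th power of the gain converges to (E.1) with
$$f(d)=e^{-\kappa d}+(1-e^{-\kappa d})g'^\kappa\ge1.$$

**Step 3: conclusion.** Given $d_1$, choose $g'$ within $e^{-2d_1}$ of $\bar g$. Then choose $d_2$ large, with $d_2\ge D'$ in Case I and $\kappa d_2\ge2d_1$ in Case II. Let $S\to\infty$.

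By (4.2), $\int_{d_1}^\infty k=O(e^{-2d_1})$. The new tests have gain at most $\bar g$, and $x\mapsto x^\kappa/\kappa$ is increasing. Hence (E.1) gives
$$\frac{\bar g^\kappa}{\kappa}\ge\frac{\vartheta}{\kappa}\exp\Big(\kappa\int_{d_0}^{d_1}k\Big)+(1-\vartheta)\frac{\bar g^\kappa}{\kappa}-Ke^{-2d_1},$$
with $K$ independent of $d_1$. Rearranging and using (E.2),
$$\frac{\bar g^\kappa}{\kappa}\ge\frac1\kappa\exp\Big(\kappa\int_{d_0}^{d_1}k\Big)-Ke^{-d_1}.$$
Letting $d_1\to\infty$ and changing variables yields
$$\bar g\ge\exp\int_0^{w(d_0)}\frac{k_\delta(w)}{w(1-w)}\,dw.$$
Finally let $w(d_0)\uparrow\min(1-p,1-p^*_\delta)$. By Lemma 4.1, the right side tends to $R_\delta(p)$, whether this is finite or infinite. ∎

### F Proof of Theorem 6.1

(i) All constants below depend only on the distribution of risk aversion. Write $P=P^{\hat u}$. Fix $d>0$ with $w(d)<1-p^*_\Delta$, and let $\tau=\inf\{t:D_t\le d\}\le T$.

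**Step 1.** We claim that
$$P_\tau\le Kc_1(\tau),\qquad\theta_1^2(T-\tau)\le K.\tag{F.1}$$
In this step, probabilities are conditional on $\mathcal F_\tau$ and integrals run over $[\tau,T]$.

Let $\Xi=P_T/c_1(\tau)$. Since $c_2(\tau)\ge e^{-d}c_1(\tau)$, we have $\mathbb E[\Xi^\kappa]=1$ and $\mathbb E[\Xi^{\kappa_2}]\ge e^{-\kappa_2d}$. As $0<\kappa_2<\kappa$, Hölder's inequality gives a constant $\epsilon\in(0,1)$ with $\mathbb P(\Xi\ge\epsilon)\ge\epsilon$. On this event,
$$\mathcal E\Big(\int\kappa_iZ_i\cdot dW\Big)=\Big(\frac{P_T}{c_i(\tau)}\Big)^{\kappa_i}\ge\epsilon\quad\text{for every }i.$$

For a continuous local martingale $M$ starting at zero, $\mathcal E(M)^{1/2}=\mathcal E(M/2)e^{-[M]/8}$. This identity and a stopping argument give, respectively,
$$\mathbb P(\mathcal E(M)\ge\epsilon,\ [M]>x)\le\epsilon^{-1/2}e^{-x/8},\qquad\mathbb P(|M|>x',\ [M]\le x)\le x/x'^2.$$

Put $\psi=\hat u-\theta$. Since $\theta\in\mathcal K$, Lemma 3.1 gives $|\psi|\le|m|\le\max_i|\kappa_iZ_i|$. Apply the first estimate to each $\int\kappa_iZ_i\cdot dW$, the second to $\int\psi\cdot dW$, and Markov's inequality to $\Xi^\kappa$. We obtain an event of probability at least $\epsilon/2$ on which both $|\log\Xi|$ and $|\log\mathcal E(\int\psi\cdot dW)|$ are at most $K$.

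Let $\rho=\mathcal E(-\int\theta\cdot dW)$. By (2.1), $\rho P_T/P_\tau=\mathcal E(\int\psi\cdot dW)$. Therefore
$$\mathbb P\Big(\Big|\log\rho-\log\frac{P_\tau}{c_1(\tau)}\Big|\le K\Big)\ge\frac\epsilon2.$$
Since $\mathbb E[\rho]\le1$, the first bound in (F.1) follows.

Because $\theta_2$ does not depend on $W_1$, the variable $\log\rho$ is a Gaussian of variance $\theta_1^2(T-\tau)$ plus an independent term. On $\{\tau<T\}$, the probability above is thus at most $K/(\theta_1\sqrt{T-\tau})$. This gives the second bound.

**Step 2.** Let $u$ be admissible and $N=P^u/P$. Apply Lemma 4.2 on $[0,\tau]$ with $\Psi(d)=0$. As in Appendix C, this gives $\mathbb E^{\mathbb Q_1}[N_\tau^\kappa]\le K$. The bound is trivial if $\tau=0$.

The relative drift of $(P^u)^\kappa$ is $\kappa(u\cdot\theta-\frac12\gamma|u|^2)\le\kappa|\theta|^2/(2\gamma)$. Together with (F.1), this yields
$$\mathbb E[(P^u_T)^\kappa]\le e^{K(1+\bar\theta^2/\theta_1^2)}\,\mathbb E\big[N_\tau^\kappa c_1(\tau)^\kappa\big]=e^{K(1+\bar\theta^2/\theta_1^2)}\,c_1(0)^\kappa\,\mathbb E^{\mathbb Q_1}[N_\tau^\kappa].$$
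Since $c_1(0)\le J_0(\hat u)/p$, part (i) follows.

(ii) Here $\theta_1=0$, and $P_0>0$ for every horizon. Theorems 5.1 and 5.2 give regular markets and equilibria with $J^*/J_0(\hat u)$ arbitrarily large. Stretch time in (2.1) by a factor $\lambda$. By Brownian scaling, this divides $\theta$, $\hat u$ and all $Z_i$ by $\sqrt\lambda$. It preserves (3.3) and the ratio $J^*/J_0(\hat u)$. Taking $\lambda$ large gives $|\theta_2|\le\bar\theta$. ∎
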